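\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=17cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\S{\mathbb S}
\def\la{\langle}\def\ra{\rangle}\def\T{\mathsf T}\def\one{\mathbf 1}
\def\cP{\mathcal P}\def\LP{\mathcal L_N^P}\def\LQ{\mathcal L_N^Q}
\def\DK{D_{\rm K}}\def\dK{d_{\rm K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal and global distributional stability of\\ penalized inverse covariance matrix estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Precision matrices are often estimated by penalized likelihood from data that may be contaminated. For the $\ell_1$-penalty with weight $\lambda$ in dimension $n$, Chen, Xu and Z\"ahle showed that the law of the estimator is locally Lipschitz in the data distribution, with a constant of order $(n/\lambda)^2$. They left other penalties open. We prove their bound in stronger metrics and find the best constant there for every $n$ and $\lambda$. For every norm penalty we obtain global Lipschitz bounds that contain no moments. When only the off-diagonal entries are penalized, we show that Lipschitz stability under bounded marginal densities holds exactly from five observations on, in every dimension. Finally, we give a bound that does not depend on the penalty, and so survives the limit $\lambda\to0$ needed for consistency.
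\end{abstract}

\noindent\textbf{Keywords:} precision matrix, graphical lasso, distributional stability, Kantorovich metric, optimal constant

\section{Introduction}

Consider $N$ independent observations from a distribution $P$ on $\R^n$ with covariance matrix $\Sigma_P$, and let $\widehat\Sigma_N$ be their sample covariance matrix. The precision matrix $\Sigma_P^{-1}$ is commonly estimated by
\begin{equation}\label{est}
\widehat S_N:=\arg\min_{S\in\S^n_{++}}\big(\la\widehat\Sigma_N,S\ra-\log\det S+\rho(S)\big),
\end{equation}
where the penalty $\rho$ is a seminorm. Two choices dominate the literature. One is $\lambda\|S\|_1=\lambda\sum_{i,j}|S_{ij}|$, see \cite{BEA,FHT}. The other is the off-diagonal penalty $\lambda\|S\|_{1-}=\lambda\sum_{i\ne j}|S_{ij}|$, see \cite{RWRY,RBLZ,YL}.

Write $\LP$ for the law of $\widehat S_N$. We ask how far this law moves when the observations come from a contaminated distribution $Q$. Continuity of the law of an estimator in $P$, uniformly in $N$, is Hampel's qualitative robustness \cite{Ham}. Guo and Xu \cite{GX} made the notion quantitative by asking for Lipschitz bounds in the Kantorovich metric $\dK$. For $\rho=\lambda\|\cdot\|_1$, the main theorem of Chen, Xu and Z\"ahle \cite[Theorem 5.3]{CXZ} states that
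\begin{equation}\label{old}
\dK(\LP,\LQ)\le\kappa\max\{3,2m_P,2m_Q\}\,d_2(P,Q)\qquad\text{for all }\kappa>(n/\lambda)^2 .
\end{equation}
Here $d_2$ is the Fortet--Mourier metric of order two and $m_P,m_Q$ are first absolute moments. The bound is local, it degenerates as $\lambda\downarrow0$, and no lower bound accompanies it. Its extension to other penalties, in particular to $\|\cdot\|_{1-}$, is posed as an open question in \cite[Section 7]{CXZ}. (We read that symbol in its usual sense, given above.)

The closest later result we know is due to Lyu, Kolar and Aragam \cite[Lemma D.1]{LKA}. For the $\ell_1$-penalty they show that deleting one observation changes the estimator, in the norm $\|\cdot\|_1$, by at most $(n/\lambda)^2$ times the largest change in an entry of the sample covariance matrix. We adopt their pair of norms. For the off-diagonal penalty, existence of the estimator is treated in \cite{Car,RWRY}, and the influence function of the population functional is computed in \cite{LRVW}. These results do not compare sampling distributions.

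Our bounds use metrics $\DK\ge\dK$ and $D_p\le d_p$, and a bound $M$ on moments $M_P\le m_P$, $M_Q\le m_Q$, all defined by entrywise norms. We improve \eqref{old} in four ways.

\begin{enumerate}
\item \emph{The best constant} (Theorem \ref{T1}). For the $\ell_1$-penalty,
\[
\DK(\LP,\LQ)\le2(1+M)\,\frac{\max\{n,(n-1)^2\}}{\lambda^2}\,D_2(P,Q),
\]
and for every $n$, $\lambda$ and $M$ no smaller constant works for all $N$. In the metrics of \eqref{old}, the factor $\max\{n,(n-1)^2\}$ can be replaced by $(n+8)^2/25$, but not by less than $n^2/136$. So the quadratic growth in $n$ is real.
\item \emph{Global bounds for every norm} (Theorem \ref{T2}). For any norm penalty, $P\mapsto\LP$ is globally Lipschitz in the quadratic Wasserstein distance, uniformly in $N$. For the $\ell_1$-penalty our constant is asymptotically optimal as $n\to\infty$.
\item \emph{The off-diagonal penalty} (Theorem \ref{T3}). This estimator is unbounded and is not a Lipschitz function of $\widehat\Sigma_N$. Nevertheless a bound of the type \eqref{old} holds for all $N\ge5$ and all $n$, provided the coordinates have bounded densities. The covariance matrix may be singular. The statement is false for $N\le4$. Together with item 2, this answers the open question of \cite{CXZ} on other penalties.
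\item \emph{No dependence on $\lambda$} (Theorem \ref{T4}). If all one-dimensional projections have bounded densities and $N\ge n+4$, one constant serves all seminorms, including $\rho=0$.
\end{enumerate}

After fixing notation in Section \ref{S2}, we give in Section \ref{S3} a stability criterion that needs a Lipschitz modulus only in expectation. Section \ref{S4} studies the optimization problem in \eqref{est}, and Section \ref{S5} contains the main results. An application and some open points follow in Sections \ref{S6} and \ref{S7}. Appendix \ref{AA} contains an auxiliary lemma and Appendix \ref{AB} the proofs.

\section{Notation}\label{S2}

The symmetric, positive semidefinite and positive definite $n\times n$ matrices form the sets $\S^n$, $\S^n_+$ and $\S^n_{++}$, with the usual order $\preceq$ and $\la A,B\ra=\tr(A^\T B)$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_\infty$ is the largest absolute entry of either. The spectral norm is $\|\cdot\|_2$, the smallest eigenvalue is $\mu_{\min}$, and $\one=(1,\dots,1)^\T$. For a sample $x^1,\dots,x^N$ with mean $\bar x$,
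\[
\widehat\Sigma_N=\frac1N\sum_k(x^k-\bar x)(x^k-\bar x)^\T=\frac1{N^2}\sum_{k<l}(x^k-x^l)(x^k-x^l)^\T .
\]
Replacing $\widehat\Sigma_N$ in \eqref{est} by $\frac1N\sum_kx^kx^{k\T}$ defines the uncentered estimator $\widetilde S_N$.

Let $\cP_p$ be the set of distributions on $\R^n$ with finite $p$-th moment. For a normed space $X$ and $p\in\{1,2\}$, the Fortet--Mourier distance $d_{X,p}(P,Q)$ is the supremum of $|\int\psi\,d(P-Q)|$ over all $\psi$ with
\[
|\psi(x)-\psi(y)|\le\max\{1,\|x\|_X,\|y\|_X\}^{p-1}\|x-y\|_X .
\]
For $p=1$ this is the Kantorovich distance. In that case we use only bounded $\psi$; by truncation, this changes nothing when first moments exist. We work in two settings, of which the first is that of \cite{CXZ}.
\begin{center}
\begin{tabular}{l|ccc|cc}
&norm on $\R^n$&distances&first absolute moment&norm on $\S^n$&Kantorovich distance\\\hline
Euclidean&$\|\cdot\|$&$d_1,d_2$&$m_P$&$\|\cdot\|$&$\dK$\\
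entrywise&$\|\cdot\|_\infty$&$D_1,D_2$&$M_P$&$\|\cdot\|_1$&$\DK$
\end{tabular}
\end{center}
Since $\dK\le\DK$, $D_p\le d_p$ and $M_P\le m_P$, each entrywise upper bound below implies its Euclidean counterpart. Finally, $W_2(P,Q)\in[0,\infty]$ is the infimum of $(\E\|\xi-\zeta\|_\infty^2)^{1/2}$ over couplings $\xi\sim P$, $\zeta\sim Q$.

The letter $C$ denotes absolute constants and $C_n$ constants depending only on $n$. Their values may change from line to line.

\section{A stability criterion with a random Lipschitz modulus}\label{S3}

The criterion in \cite[Theorem 3.1]{CXZ} requires a deterministic Lipschitz estimate valid for every sample. The underlying device, due to \cite{GX}, is to replace one observation at a time. It works equally well with a modulus that is controlled only on average.

Let $X$ be $\R^n$ with some norm, let $Y$ be a finite-dimensional normed space, and let $T:X^N\to Y$ be Borel measurable. Given $P,Q$ and $j\in\{1,\dots,N\}$, let $\eta=(\eta^k)_{k\ne j}$ be independent, with law $Q$ for $k<j$ and law $P$ for $k>j$. Let $T_j(x)$ be the value of $T$ when $x$ is inserted into $\eta$ at position $j$. A jointly measurable $G_j(x)=G_j(x,\eta)\ge0$ is called a \emph{modulus} if, almost surely,
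\[
\|T_j(x)-T_j(y)\|_Y\le\|x-y\|_X\int_0^1G_j(x+t(y-x))\,dt\qquad\text{for all }x,y\in X .
\]

\begin{theorem}\label{crit}
Let $P,Q\in\cP_2$ and $\alpha,\beta\ge0$. Suppose that for each $j$ there is a modulus with $N\,\E G_j(x)\le\alpha+\beta\|x\|_X$ for all $x$. Then
\[
d_{Y,1}\big(P^{\otimes N}\circ T^{-1},Q^{\otimes N}\circ T^{-1}\big)\le(\alpha+\beta)\,d_{X,2}(P,Q).
\]
If $\beta=0$, the right-hand side can be replaced by $\alpha\,d_{X,1}(P,Q)$, and $P,Q\in\cP_1$ suffices.
\end{theorem}

\section{The penalized log-determinant problem}\label{S4}

\subsection{Existence and size of the minimizer}

Let $\rho$ be any seminorm on $\S^n$. For $\Sigma\in\S^n_+$ consider
\begin{equation}\label{prob}
\min_{S\in\S^n_{++}}\big(\la\Sigma,S\ra-\log\det S+\rho(S)\big),
\end{equation}
and put
\[
\gamma(\Sigma):=\min\{\la\Sigma,S\ra+\rho(S):S\in\S^n_+,\ \|S\|_1=1\},\qquad\gamma_0:=\gamma(0).
\]
The function $\gamma$ is continuous, and $\gamma(\Sigma)\ge\max\{\gamma_0,\mu_{\min}(\Sigma)/n\}$ because $\|S\|_1\le n\tr S$ on $\S^n_+$. Every norm has $\gamma_0>0$, and $\gamma_0=\lambda$ for $\rho=\lambda\|\cdot\|_1$. The next facts are standard for the $\ell_1$-penalty, cf.\ \cite{BEA}.

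\begin{proposition}\label{exist}
Problem \eqref{prob} has a minimizer if and only if $\gamma(\Sigma)>0$. The minimizer $S=S^*(\Sigma)$ is unique, is characterized by $S^{-1}-\Sigma\in\partial\rho(S)$, and satisfies
\begin{equation}\label{budget}
\la\Sigma,S\ra+\rho(S)=n,\qquad\|S\|_1\le n/\gamma(\Sigma).
\end{equation}
\end{proposition}

We set $\widehat S_N:=0$ when $\gamma(\widehat\Sigma_N)=0$. This event has probability zero in all the theorems of Section \ref{S5}.

\subsection{Lipschitz continuity along curves}

\begin{theorem}\label{curve}
Let $\Sigma(t)$, $t\in[0,1]$, be a $C^1$ curve in $\S^n_+$ on which $\gamma>0$. Then $S(t)=S^*(\Sigma(t))$ is Lipschitz, and for almost every $t$,
\begin{equation}\label{der}
\|\dot S\|_1\le\|S\|_1\,\|S^{1/2}\dot\Sigma S^{1/2}\|\le\|S\|_1^2\,\|\dot\Sigma\|_\infty,\qquad\|\dot S\|\le\|S\|_2^2\,\|\dot\Sigma\| .
\end{equation}
Moreover, $S^*$ is continuous on $\{\gamma>0\}$.
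\end{theorem}

For the $\ell_1$-penalty, the bound $\|\dot S\|_1\le\|S\|_1^2\|\dot\Sigma\|_\infty$ is essentially \cite[Lemma D.1]{LKA}. The intermediate expression in \eqref{der} is what leads to global bounds and to the threshold $N=5$.

\subsection{The best constant for the $\ell_1$-penalty}

In this subsection $\rho=\lambda\|\cdot\|_1$ with $\lambda>0$. Put
\[
K_n:=\max\{n,(n-1)^2\},\qquad k_n:=\min\Big\{\max\Big\{n,\frac{n^2}9\Big\},\ \frac{(n+8)^2}{25}\Big\}.
\]
We first sharpen the bound $\|S^*(\Sigma)\|_2\le n/\lambda$ of \cite{BEA}.

\begin{proposition}\label{spec}
For all $\Sigma\in\S^n_+$ we have $\|S^*(\Sigma)\|_2^2\le k_n/\lambda^2$.
\end{proposition}

The lower bounds come from solutions that have no zero entries but are close to a matrix supported on a star graph.

\begin{proposition}\label{star}
Let $n\ge2$ and $g\in[0,1/2)$. There are $\Sigma_\ell\in\S^n_{++}$, $\ell\ge1$, such that $S^*$ is differentiable at $\Sigma_\ell$ with derivative $E\mapsto-S_\ell ES_\ell$, where $S_\ell=S^*(\Sigma_\ell)$, and
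\[
\lambda\,\one^\T S_\ell\one\to(1-g)(n-1),\qquad\lambda\,\one^\T S_\ell\Sigma_\ell S_\ell\one\to g(1-g)(n-1)^2 .
\]
If $g=0$, then also $\lambda\|S_\ell\|_2\to(n+2+2\sqrt2)/(6+4\sqrt2)$.
\end{proposition}

\begin{theorem}\label{lip}
The smallest Lipschitz constant of $S^*:(\S^n_+,\|\cdot\|_\infty)\to(\S^n,\|\cdot\|_1)$ equals $K_n/\lambda^2$. With the Frobenius norm on both sides, it lies between $n^2/(136\lambda^2)$ and $k_n/\lambda^2$.
\end{theorem}

\subsection{The off-diagonal penalty}

For $\rho=\lambda\|\cdot\|_{1-}$ we have $\gamma_0=0$. The next result shows that a single vector without small coordinates is enough to control $\gamma$. For $v\in\R^n$ put
\[
\phi_i(v):=\min\{v_i^2,\ \lambda|v_i|/\|v\|_\infty\},\qquad\phi_i(0):=0 .
\]

\begin{proposition}\label{off}
Let $\rho=\lambda\|\cdot\|_{1-}$ and $c\in(0,1]$. If $\Sigma\succeq\frac cK\sum_{l=1}^Kv^lv^{l\T}$, then
\[
\gamma(\Sigma)\ge\frac c2\,\min_{i}\frac1K\sum_{l=1}^K\phi_i(v^l).
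\]
\end{proposition}

\section{Distributional stability of the penalized estimators}\label{S5}

We begin with the optimal form of \eqref{old}.

\begin{theorem}\label{T1}
Let $\rho=\lambda\|\cdot\|_1$ and $\lambda,M,m>0$. For all $N\ge1$ and $P,Q\in\cP_2$,
\begin{subequations}
\begin{align}
\DK(\LP,\LQ)&\le2(1+M)\,K_n\lambda^{-2}\,D_2(P,Q)&&\text{if }M_P,M_Q\le M,\label{T1a}\\
\dK(\LP,\LQ)&\le2(1+m)\,k_n\lambda^{-2}\,d_2(P,Q)&&\text{if }m_P,m_Q\le m.\label{T1b}
\end{align}
\end{subequations}
For each choice of $n,\lambda,M,m$, this becomes false if $K_n$ is replaced by a smaller number, or $k_n$ by a number smaller than $n^2/136$. The same assertions hold for $\widetilde S_N$ without the factors $1+M$, $1+m$ and without the bounds on the moments.
\end{theorem}

\begin{remark}\rm
For $n\ge2$ we have $k_n\le n^2/2$, and always $2(1+m)\le\frac53\max\{3,2m\}$. Hence \eqref{T1b} strictly improves \eqref{old} for $n\ge2$. For $n=1$ the two settings coincide and the best constant is $2(1+m)/\lambda^2$, so \eqref{old} needs a correction there when $m>1/2$. The discrepancy comes from a step in the proof of \cite[Lemma B.1]{CXZ} that bounds a sum of two terms by their maximum.
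\end{remark}

By the optimality statement, the moment factor for $\widehat S_N$ cannot be avoided as long as contamination is measured by a Fortet--Mourier metric of order two. It disappears for Wasserstein distances, and for every norm penalty.

\begin{theorem}\label{T2}
Let $\gamma_0>0$, as is the case when $\rho$ is a norm. Then \eqref{T1a} holds with $(n/\gamma_0)^2$ in place of $K_n\lambda^{-2}$. Moreover, for all $N\ge1$ and $P,Q\in\cP_1$,
\begin{equation}\label{T2a}
\DK(\LP,\LQ)\le\frac{3\sqrt3}8\,\frac{n^2}{\gamma_0^{3/2}}\,\min\big\{W_2(P,Q),\ \sqrt N\,D_1(P,Q)\big\}.
\end{equation}
For $\rho=\lambda\|\cdot\|_1$, the factor $n^2$ in the $W_2$-bound cannot be replaced by a number smaller than $(n-1)^2$.
\end{theorem}

The condition $\gamma_0>0$ is necessary for a result on all distributions, since otherwise \eqref{est} has no solution when $P$ is a point mass. For the off-diagonal penalty we must therefore keep the coordinates from concentrating. Let $\cP(b,M)$ consist of all $P\in\cP_2$ with $M_P\le M$ whose $n$ coordinate marginals have densities bounded by $b$. The dependence between the coordinates is arbitrary.

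\begin{theorem}\label{T3}
Let $\rho=\lambda\|\cdot\|_{1-}$ with $\lambda>0$, and let $n\ge1$.
\begin{itemize}
\item[\rm(i)] For all $N\ge5$ and $P,Q\in\cP(b,M)$,
\[
\DK(\LP,\LQ)\le C\,n^{2+\min\{1,24/N\}}\Big(b^2+\frac{bM}\lambda\Big)^2(1+M)\,D_2(P,Q).
\]
\item[\rm(ii)] Let $N\in\{2,3,4\}$, $b=2\max\{1,1/\lambda\}$ and $M=1$. There is no finite $L$ such that $\dK(\LP,\LQ)\le L\,d_2(P,Q)$ for all $P,Q\in\cP(b,M)$.
\item[\rm(iii)] Let $b=(12\lambda)^{-1/2}$ and $M=1+\sqrt{3\lambda}$. If $\DK(\LP,\LQ)\le L\,D_2(P,Q)$ on $\cP(b,M)$ for all large $N$, then $L\ge2K_n/(M\lambda^2)$.
\end{itemize}
\end{theorem}

For $N=1$ the estimator does not exist, so five is the exact threshold. Once $N\ge\log n$, the dimension factor in (i) is $O(n^2)$, which is optimal by (iii).

To remove the penalty from the constant altogether, let $\cP^*(b,M)$ consist of those $P\in\cP(b,M)$ for which $w^\T\xi$, $\xi\sim P$, has a density bounded by $b$ for every $w$ with $\|w\|=1$.

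\begin{theorem}\label{T4}
For every seminorm $\rho$, including $\rho=0$, all $N\ge n+4$ and all $P,Q\in\cP^*(b,M)$,
\[
\DK(\LP,\LQ)\le C_n\,b^4(1+M)\,D_2(P,Q),\qquad\E^P\|\widehat S_N\|_1^{3/2}\le C_n\,b^3 .
\]
\end{theorem}

\section{Application to Gaussian graphical models}\label{S6}

A centered normal distribution with covariance matrix $\Sigma$ lies in $\cP(b,M)$ for $b=(2\pi\min_i\Sigma_{ii})^{-1/2}$ and $M=(2\log(2n)\max_i\Sigma_{ii})^{1/2}$. Theorem \ref{T3} thus covers the off-diagonal graphical lasso even if $N\ll n$, with no assumption on the eigenvalues of $\Sigma$. If $\Sigma$ is invertible, the distribution lies in $\cP^*(b,M)$ for $b=(2\pi\mu_{\min}(\Sigma))^{-1/2}$.

In model selection one wants $\LQ$ to be close to the point mass at $\Sigma_P^{-1}$. For fixed $\lambda$, however, $\widehat S_N$ converges under $P$ to $S^*(\Sigma_P)$. This is also the matrix for which the consistency bound in \cite[Theorem 5.3]{CXZ} is actually proved; for $n=1$ it equals $1/(\Sigma_P+\lambda)$. To reach $\Sigma_P^{-1}$ one lets $\lambda\to0$, and then the constant in \eqref{old} diverges. Theorem \ref{T4} removes this obstacle.

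\begin{corollary}\label{cor}
At sample size $N$ use the penalty $\lambda_N\|\cdot\|_1$ or $\lambda_N\|\cdot\|_{1-}$, where $\lambda_N\to0$ at any rate. Then for $P,Q\in\cP^*(b,M)$ and $N\ge n+4$,
\[
\DK\big(\LQ,\delta_{\Sigma_P^{-1}}\big)\le C_n\,b^4(1+M)\,D_2(P,Q)+\varepsilon_N,
\]
where $\varepsilon_N\to0$ and $\varepsilon_N$ does not depend on $Q$.
\end{corollary}

\section{Concluding remarks}\label{S7}

Distributional stability of \eqref{est} is not special to the $\ell_1$-penalty. It holds globally for all norms, and for all seminorms once the data are sufficiently spread out. Three quantitative points remain open. In the Euclidean setting we have located the best coefficient of $n^2$ only between $1/136$ and $1/25+o(1)$. We do not know whether the factor $n^{\min\{1,24/N\}}$ in Theorem \ref{T3} is needed. For $n\ge2$ we do not claim that the sample size $n+4$ in Theorem \ref{T4} is minimal.

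\appendix

\section{An auxiliary result}\label{AA}

Negative moments of the smallest sample eigenvalue under small-ball conditions are studied in \cite{Mou}. We need an elementary version for few, not identically distributed vectors. It uses the negative second moment identity of \cite{TV}, which is recalled in the proof.

\begin{lemma}\label{small}
Let $v^1,\dots,v^{n+3}$ be independent random vectors in $\R^n$ such that $w^\T v^l$ has a density bounded by $b$ whenever $\|w\|=1$. Then $H=\sum_lv^lv^{l\T}$ satisfies $\E\,\mu_{\min}(H)^{-3/2}\le C_nb^3$.
\end{lemma}

\begin{proof}
No $v^l$ charges a hyperplane, so almost surely any $n$ of the vectors are linearly independent. Let $I$ index $n-1$ of them that span a parallelepiped of largest volume. For $l\notin I$, let $B$ be the square matrix with columns $v^i$, $i\in I\cup\{l\}$, and let $\delta_i$ be the distance of $v^i$ from the span of the other columns. The rows of $B^{-1}$ have lengths $1/\delta_i$, so $\|B^{-1}\|^2=\sum_i\delta_i^{-2}$. Since $\delta_i$ equals $|\det B|$ divided by the volume spanned by the other columns, $\delta_l$ is the smallest of these distances. From $BB^\T\preceq H$ we get $1/\mu_{\min}(H)\le n/\delta_l^2$.

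Thus $\mu_{\min}(H)\le t$ forces all four vectors outside $I$ to lie within $\sqrt{nt}$ of the span of those in $I$. Take a union bound over the possible sets $I$, conditioning for each on the vectors it indexes. This gives
\[
\P(\mu_{\min}(H)\le t)\le\binom{n+3}4\big(2b\sqrt{nt}\big)^4=C_n(b^2t)^2 .
\]
Integrating the tail proves the claim.
\end{proof}

\section{Proofs}\label{AB}

\subsection{Proof of Theorem \ref{crit}}

Let $f:Y\to\R$ be bounded and $1$-Lipschitz, and put $\psi_j(x)=\E f(T_j(x))$. By Tonelli's theorem,
\[
|\psi_j(x)-\psi_j(y)|\le\frac1N\big(\alpha+\beta\max\{\|x\|_X,\|y\|_X\}\big)\|x-y\|_X .
\]
Hence $|\int\psi_j\,d(P-Q)|$ is at most $\frac{\alpha+\beta}Nd_{X,2}(P,Q)$, and at most $\frac\alpha Nd_{X,1}(P,Q)$ if $\beta=0$. Now use the telescoping identity
\[
\int f\circ T\,d(P^{\otimes N}-Q^{\otimes N})=\sum_{j=1}^N\int\psi_j\,d(P-Q).
\]

\subsection{Proof of Proposition \ref{exist}}

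If $\gamma=\gamma(\Sigma)>0$, the objective is at least $\sum_i(\gamma\mu_i-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $S$. Its sublevel sets are therefore compact subsets of $\S^n_{++}$. It is strictly convex, so there is a unique minimizer, characterized by $U:=S^{-1}-\Sigma\in\partial\rho(S)$. Homogeneity of $\rho$ gives $\la U,S\ra=\rho(S)$, and \eqref{budget} follows.

If $\gamma(\Sigma)=0$, some nonzero $V\succeq0$ has $\la\Sigma,V\ra=\rho(V)=0$. The objective then tends to $-\infty$ along $I+tV$, $t\to\infty$.

\subsection{Proof of Theorem \ref{curve}}

Let $S_i=S^*(\Sigma_i)$ for $i=1,2$, and put $\Delta=S_1-S_2$, $E=\Sigma_2-\Sigma_1$ and $R=S_1^{-1/2}\Delta S_2^{-1/2}$. Monotonicity of $\partial\rho$ gives
\[
\|R\|^2=\la S_2^{-1}-S_1^{-1},\Delta\ra\le\la E,\Delta\ra=\la S_1^{1/2}ES_2^{1/2},R\ra .
\]
So $\|R\|\le\|S_1^{1/2}ES_2^{1/2}\|$, and in particular $\|\Delta\|\le\|S_1\|_2\|S_2\|_2\|E\|$. For any matrix $F$,
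\[
\|S_1^{1/2}FS_2^{1/2}\|^2=\sum_{i,j,k,l}(S_1)_{ik}(S_2)_{jl}F_{ij}F_{kl}\le\|S_1\|_1\|S_2\|_1\|F\|_\infty^2 .
\]
Apply this first to the sign matrix $F$ of $\Delta$, for which $\|\Delta\|_1=\la S_1^{1/2}FS_2^{1/2},R\ra$, and then to $E$. We obtain
\[
\|\Delta\|_1\le\big(\|S_1\|_1\|S_2\|_1\big)^{1/2}\|S_1^{1/2}ES_2^{1/2}\|\le\|S_1\|_1\|S_2\|_1\|E\|_\infty .
\]
By \eqref{budget}, $S^*$ is Lipschitz on every set where $\gamma$ is bounded away from zero. Passing to the limit in difference quotients gives \eqref{der}.

\subsection{Proof of Proposition \ref{spec}}\label{PS}

Multiplying $\Sigma$ and $\lambda$ by the same factor divides $S^*$ by that factor. In this and the next two proofs we may therefore take $\lambda=1$. The optimality condition then reads
\begin{equation}\label{kkt}
S^{-1}=\Sigma+Z,\qquad\|Z\|_\infty\le1,\qquad Z_{ij}S_{ij}=|S_{ij}|\ \text{ for all }i,j .
\end{equation}
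In particular $Z_{ii}=1$ and $Z\preceq S^{-1}$. Also $\|S\|_1\le n$ by \eqref{budget}.

Fix $i$ and put $y=Se_i$, $\sigma=S_{ii}$, $q=\|y\|$ and $r=\sum_j|y_j|$, so that $\sigma\le q\le r$. Use the known entries of $Z$ in row $i$, in column $i$ and on the diagonal, and use $Z_{jl}y_jy_l\ge-|y_jy_l|$ elsewhere. This gives
\[
\sigma=y^\T S^{-1}y\ge y^\T Zy\ge\sigma^2+2\sigma(r-\sigma)+2(q^2-\sigma^2)-(r-\sigma)^2 .
\]
With $z=Ze_i$ we also have $r^2=(z^\T Se_i)^2\le\sigma\,z^\T Sz\le\sigma n$. Thus
\begin{equation}\label{row}
2q^2\le(r-2\sigma)^2+\sigma,\qquad r^2\le\sigma n .
\end{equation}

\emph{First bound.} If $\sigma\le1$, then $r\le\sqrt n$. If $\sigma>1$, then $(r-2\sigma)^2\ge2\sigma^2-\sigma>\sigma^2$. Since $r\ge\sigma$, this forces $r>3\sigma$, and so $r\le n\sigma/r<n/3$. The spectral norm is at most the largest absolute row sum, so $\|S\|_2\le\max\{\sqrt n,n/3\}$.

\emph{Second bound.} If $r<2\sigma$, then \eqref{row} gives $2q^2\le\sigma^2+\sigma\le q^2+q$, so $q\le1$. Otherwise $\sigma\le n/4$ and $0\le r-2\sigma\le\sqrt{\sigma n}-2\sigma\le n/8$, so $2q^2\le(n+8)^2/64$.

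Let $u$ be a unit eigenvector for $\mu=\|S\|_2$, let $s$ be its sign vector, and choose $i$ with $|u_i|=\|u\|_\infty$. Then
\[
\mu\|u\|_\infty\le q,\qquad\mu\,(s^\T u)^2\le s^\T Ss\le n,\qquad\|u\|_\infty\,s^\T u\ge1 .
\]
Hence $\mu^3\le nq^2\le\max\{n,(n+8)^3/128\}\le((n+8)/5)^3$.

\subsection{Proof of Proposition \ref{star}}

Choose $a>0$ with $(1+a)^2=2a^2(1-g)$. Let $Z$ have entries $+1$ on the diagonal and in the first row and column, and $-1$ elsewhere. Let $V$ be the $n\times(n-1)$ matrix with columns $(e_1+ae_k)/(\sqrt2\,a)$, $k=2,\dots,n$. The diagonal entries of $V^\T ZV$ are $(1+a)^2/(2a^2)$, and the others are $(1+2a-a^2)/(2a^2)$. Therefore
\[
V^\T ZV=I-g\,\one\one^\T\preceq I,\qquad V^\T\one=\sqrt{1-g}\;\one .
\]
So $S_0:=VV^\T$ has nonnegative entries, vanishes wherever $Z_{ij}=-1$, and satisfies $S_0^{1/2}ZS_0^{1/2}\preceq I$.

The matrix $Z+nI$ is positive definite by diagonal dominance, and it has sign pattern $Z$. Put $S_\ell=(1-1/\ell)S_0+\delta_\ell(Z+nI)$. By continuity we can choose $\delta_\ell\in(0,1/\ell)$ with $S_\ell^{1/2}ZS_\ell^{1/2}\prec I$. Then $S_\ell$ is positive definite, has no zero entry and has sign pattern $Z$, and $\Sigma_\ell:=S_\ell^{-1}-Z$ is positive definite. By \eqref{kkt}, $S^*(\Sigma)=(\Sigma+Z)^{-1}$ for all $\Sigma$ near $\Sigma_\ell$. This gives the derivative.

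Since $S_\ell\to S_0$, we have $\one^\T S_\ell\one\to(1-g)(n-1)$ and
\[
\one^\T S_\ell\Sigma_\ell S_\ell\one=\one^\T(S_\ell-S_\ell ZS_\ell)\one\ \to\ \one^\T V(I-V^\T ZV)V^\T\one=g(1-g)(n-1)^2 .
\]
Finally $\|S_0\|_2=\|V^\T V\|_2=(n-1+a^2)/(2a^2)$, and $a=1+\sqrt2$ when $g=0$.

\subsection{Proof of Theorem \ref{lip}}

\emph{Upper bounds.} The Frobenius bound follows by integrating \eqref{der} along segments and using Proposition \ref{spec}. For the entrywise bound, it suffices to show $\|\dot S\|_1\le K_n\|\dot\Sigma\|_\infty$ almost everywhere along any segment in $\S^n_+$.

Suppose first that $|\Sigma_{ij}|<1$ for all $i\ne j$. By \eqref{kkt}, $S^*(\Sigma')=\diag(1/(\Sigma'_{ii}+1))$ for $\Sigma'$ near $\Sigma$, so $\|\dot S\|_1\le n\|\dot\Sigma\|_\infty$.

Otherwise $Z$ has an off-diagonal entry of modulus one. This is clear if $S$ is not diagonal, and follows from $Z_{ij}=-\Sigma_{ij}$ if it is. Hence $Z$ has a singular principal $2\times2$ submatrix and is not positive definite. The eigenvalues of $S^{1/2}ZS^{1/2}$ are then all at most $1$, and one of them is at most $0$. So $\|S\|_1=\tr(SZ)\le n-1$, and \eqref{der} applies.

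\emph{Lower bounds.} Write $(S^*)'(\Sigma)$ for the derivative at those $\Sigma\in\S^n_{++}$ where it exists. It suffices to show
\begin{equation}\label{rank1}
\sup_{\Sigma}\big\|(S^*)'(\Sigma)[\one\one^\T]\big\|_1\ge\frac{K_n}{\lambda^2},\qquad\sup_{\Sigma,\,\|h\|=1}\big\|(S^*)'(\Sigma)[hh^\T]\big\|\ge\frac{n^2}{136\lambda^2}.
\end{equation}
Again let $\lambda=1$. At $\Sigma=\varepsilon I$ the derivative in direction $\one\one^\T$ is $-I/(1+\varepsilon)^2$. This bounds the first supremum below by $n$ and settles the case $n=1$. For $n\ge2$ use Proposition \ref{star} with $g=0$. We have $\|S_\ell\one\one^\T S_\ell\|_1\ge(\one^\T S_\ell\one)^2\to(n-1)^2$. For a leading unit eigenvector $h$ of $S_\ell$ we have $\|S_\ell hh^\T S_\ell\|=\|S_\ell\|_2^2$, and $(6+4\sqrt2)^2<136$.

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}\label{P12}

\emph{Step 1: moving the observations.} In this step $\rho$ is any seminorm. If each $x^k$ moves with velocity $h^k$, then $\Sigma=\widehat\Sigma_N$ has derivative
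\begin{equation}\label{sdot}
\dot\Sigma=\frac1N\sum_k\big((x^k-\bar x)h^{k\T}+h^k(x^k-\bar x)^\T\big).
\end{equation}
We have $\|S^{1/2}h\|^2\le\|S\|_1\|h\|_\infty^2$, and $\frac1N\sum_k\|S^{1/2}(x^k-\bar x)\|^2=\la\Sigma,S\ra=n-\rho(S)$. So \eqref{der} and the Cauchy--Schwarz inequality give
\begin{equation}\label{data}
\|\dot S\|_1\le2\|S\|_1^{3/2}\big(n-\rho(S)\big)^{1/2}\Big(\frac1N\sum_k\|h^k\|_\infty^2\Big)^{1/2}.
\end{equation}
Now use the notation of Section \ref{S3} in the entrywise setting, with $T=\widehat S_N$ and $S=T_j(x)$. Suppose that, almost surely, $\gamma(\widehat\Sigma_N)>0$ for every $x$. Moving only the $j$-th observation, we see from \eqref{der}, \eqref{sdot} and \eqref{data} that
\begin{equation}\label{mod}
G_j(x)=\frac2N\|S\|_1^2\,\|x-\bar x\|_\infty\qquad\text{and}\qquad G_j'(x)=\frac2{\sqrt N}\|S\|_1^{3/2}\big(n-\rho(S)\big)^{1/2}
\end{equation}
are both moduli. We shall also use that, in any norm,
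\begin{equation}\label{mean}
\|x-\bar x\|_X\le\frac1N\sum_{k\ne j}\big(\|x\|_X+\|\eta^k\|_X\big).
\end{equation}

\emph{Step 2: upper bounds.} For the $\ell_1$-penalty, Theorem \ref{lip} and \eqref{sdot} show that $\frac2NK_n\lambda^{-2}\|x-\bar x\|_\infty$ is a modulus. Now \eqref{mean} and Theorem \ref{crit} give \eqref{T1a}. The same argument with Euclidean norms and $k_n$ gives \eqref{T1b}. For $\widetilde S_N$, replace $\bar x$ by $0$. The first claim of Theorem \ref{T2} follows likewise from $G_j$ and $\|S\|_1\le n/\gamma_0$.

If $\gamma_0>0$, put $\tau=\gamma_0\|S\|_1\le\rho(S)$. Then
\[
2\|S\|_1^{3/2}(n-\rho(S))^{1/2}\le2\gamma_0^{-3/2}\max_{0\le\tau\le n}\tau^{3/2}(n-\tau)^{1/2}=\frac{3\sqrt3}8\,n^2\gamma_0^{-3/2}=:L_0 .
\]
By \eqref{data}, the estimates from two samples $(x^k)$ and $(y^k)$ differ in $\|\cdot\|_1$ by at most $L_0(\frac1N\sum_k\|x^k-y^k\|_\infty^2)^{1/2}$. Apply this to $N$ independent copies of any coupling of $P$ and $Q$, and use Jensen's inequality. This gives the $W_2$-bound. The $D_1$-bound is Theorem \ref{crit} with $G_j'\le L_0/\sqrt N$.

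\emph{Step 3: optimality in Theorem \ref{T1}.} Suppose $\gamma(\Sigma_P),\gamma(\Sigma_Q)>0$. By the law of large numbers and the continuity of $S^*$, the laws $\LP$ and $\LQ$ converge weakly to point masses. Hence
\begin{equation}\label{lim}
\liminf_{N\to\infty}\DK(\LP,\LQ)\ge\|S^*(\Sigma_P)-S^*(\Sigma_Q)\|_1,
\end{equation}
and similarly in the Euclidean setting.

Fix $\Sigma\in\S^n_{++}$ at which $S^*$ is differentiable, a vector $h$ with $\|h\|_\infty=1$, and $M'\in[0,M)$. For small $p>0$ write $\Sigma-2p(1+M')^2hh^\T=\sum_{i=1}^nw^iw^{i\T}$. Let $\zeta$ take each of the $2n+2$ values $\pm(1+M')h$ and $\pm w^i/\sqrt{2p}$ with probability $p$, and the value $0$ otherwise. Let $P$ be the law of $\zeta-M'h$. Then $\Sigma_P=\Sigma$, the mean of $P$ is $-M'h$, and $M_P\le M'+O(\sqrt p)<M$ for small $p$.

For $t\in(0,1)$, obtain $Q_t$ from $P$ by moving mass $p$ from $h$ to $(1-t)h$. Then
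\[
M_{Q_t}\le M_P,\qquad D_2(P,Q_t)\le pt,\qquad\Sigma_{Q_t}=\Sigma-2pt(1+M')hh^\T+O(t^2).
\]
Let $t\downarrow0$ in \eqref{lim}. Any Lipschitz constant valid for all $N$ is thus at least $2(1+M')\|(S^*)'(\Sigma)[hh^\T]\|_1$. Now let $M'\uparrow M$ and use \eqref{rank1}. The Euclidean case is identical, with $\|h\|=1$. For $\widetilde S_N$, take $M'=0$ and use second moment matrices in \eqref{lim}.

\emph{Step 4: optimality in Theorem \ref{T2}.} Let $n\ge2$, and take $\Sigma=\Sigma_\ell$, $S=S_\ell$ from Proposition \ref{star} with $g=1/4$. Put $w=S\one$ and $\omega=(w^\T\Sigma w)^{1/2}$. Let $\xi\sim P$ be centered normal with covariance matrix $\Sigma$, and let $Q_t$ be the law of $\xi+t(w^\T\xi/\omega)\one$. Then $W_2(P,Q_t)\le t$ and
\[
\Sigma_{Q_t}=\Sigma+tE+O(t^2),\qquad E=(\Sigma w\one^\T+\one w^\T\Sigma)/\omega .
\]
By \eqref{lim}, any valid constant is at least
\[
\|SES\|_1\ge w^\T Ew=2\omega\,\one^\T S\one\ \longrightarrow\ \frac{3\sqrt3}8\,(n-1)^2\lambda^{-3/2}\qquad(\ell\to\infty).
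\]

\subsection{Proof of Proposition \ref{off}}

For $v\in\R^n$ put $\theta_i=\min\{1,\lambda/(|v_i|\,\|v\|_\infty)\}$, with $\theta_i=1$ if $v_i=0$. Then $\theta_iv_i^2=\phi_i(v)$ and $|v_iv_j|\max\{\theta_i,\theta_j\}\le\lambda$. The matrix with entries $v_iv_j(1-\max\{\theta_i,\theta_j\})$ is the Gram matrix of the functions $v_i1_{[\theta_i,1]}$ in $L^2[0,1]$. Its inner product with any $S\in\S^n_+$ is therefore nonnegative, which gives
\[
\sum_i\phi_i(v)S_{ii}\le v^\T Sv+\lambda\|S\|_{1-}.
\]
Put $Y=\min_i\frac1K\sum_l\phi_i(v^l)$ and $F=\la\Sigma,S\ra+\lambda\|S\|_{1-}$. Averaging over $v=v^1,\dots,v^K$ gives $F\ge cY\tr S$. Since $Y\le\lambda$, also $F\ge cY\|S\|_{1-}$. Adding the two inequalities yields $2F\ge cY\|S\|_1$.

\subsection{Proof of Theorem \ref{T3}}

Put $A=b^2+bM/\lambda$. A real random variable with density at most $b$ has absolute mean at least $\int_0^\infty(1-2bs)_+\,ds=1/(4b)$. Hence
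\begin{equation}\label{bM}
\sqrt A\,M\ge bM\ge1/4 .
\end{equation}
Suppose $v^1,\dots,v^K$ are the differences within $K$ disjoint pairs of observations. From $yy^\T+zz^\T\succeq\frac12(y-z)(y-z)^\T$ we get
\begin{equation}\label{pairs}
\widehat\Sigma_N\succeq\frac1{2N}\sum_{l=1}^Kv^lv^{l\T}.
\end{equation}
Two independent observations almost surely differ in every coordinate. By Proposition \ref{off}, the estimator therefore exists almost surely for $N\ge2$, and the moduli \eqref{mod} are available for $N\ge3$. For (i) we verify the hypothesis of Theorem \ref{crit} for a fixed $j$.

\emph{Step 1: a small-ball estimate.} Fix $i$ and $t>0$. Put
\[
\varepsilon=\sqrt{At}/b,\qquad R=\lambda\varepsilon/(2t),\qquad p=4\sqrt{At}.
\]
Then $\varepsilon^2\ge t$, $2b\varepsilon=p/2$ and $M/R\le p/2$. If $\|y\|_\infty,\|z\|_\infty\le R$ and $|y_i-z_i|>\varepsilon$, then $\phi_i(y-z)>t$. Markov's inequality and the density bound therefore give
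\begin{equation}\label{sb}
\P(\|\eta^k\|_\infty>R)\le p/2,\qquad\P\big(\phi_i(\eta^k-z)\le t\big)\le p\quad\text{whenever }\|z\|_\infty\le R .
\end{equation}
For $k\ne l$ it follows that $\P(\phi_i(\eta^k-\eta^l)\le t)\le6\sqrt{At}$, and so
\begin{equation}\label{quarter}
\E\,\phi_i(\eta^k-\eta^l)^{-1/4}\le\int_0^\infty\min\{1,6\sqrt A\,s^{-2}\}\,ds=(576A)^{1/4}.
\end{equation}

\emph{Step 2: part} (i) \emph{for $N\ge18$.} Let $K=\lfloor(N-2)/2\rfloor$, so that $K\ge8$ and $K\ge N/3$. Fix $k\ne j$ and form $K$ disjoint pairs of observations that avoid the indices $j$ and $k$. Let $v^l$ be their differences, and put $Y_i=\frac1K\sum_l\phi_i(v^l)$. By \eqref{pairs}, Proposition \ref{off} with $c=1/6$, and \eqref{budget},
\[
\|S\|_1\le12n\max_iY_i^{-1}.
\]
The right-hand side does not depend on $x$ and is independent of $\eta^k$. The inequality of arithmetic and geometric means, independence and \eqref{quarter} give
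\[
\E Y_i^{-K/4}\le\prod_{l=1}^K\E\,\phi_i(v^l)^{-1/4}\le(576A)^{K/4}.
\]
Since $K/4\ge2$, Jensen's inequality yields $\E\max_iY_i^{-2}\le(\sum_i\E Y_i^{-K/4})^{8/K}\le n^{8/K}(576A)^2$. Hence
\[
\E\big[\|S\|_1^2(\|x\|_\infty+\|\eta^k\|_\infty)\big]\le Cn^{2+8/K}A^2(\|x\|_\infty+M).
\]
Average over $k$ and use \eqref{mean}. This gives a bound of the same form for $N\,\E G_j(x)$. As $8/K\le\min\{1,24/N\}$, Theorem \ref{crit} proves (i) in this range.

\emph{Step 3: part} (i) \emph{for $5\le N\le17$.} Here we use $G_j'$, which needs only the moment of order $3/2$, and we let the point $x$ itself contribute to the spread of the sample. Take $x$ and four of the $\eta^k$. Let $\Phi_i$ be the largest value of $\phi_i$ on the ten differences between these five points. By \eqref{pairs}, each difference $v$ satisfies $\widehat\Sigma_N\succeq vv^\T/34$. Proposition \ref{off} with $K=10$ and $c=1/34$ gives
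\[
\|S\|_1\le680\,n\max_i\Phi_i^{-1}.
\]

If $\|x\|_\infty\le R$, then \eqref{sb} with $z=x$ gives $\P(\Phi_i\le t)\le p^4$. Now let $\|x\|_\infty>R$. The probability that all four $\eta^k$ have norm above $R$ is at most $p^3$. For a given $k$, the probability that $\|\eta^k\|_\infty\le R$ and $\Phi_i\le t$ is at most $p^3$, by conditioning on $\eta^k$ and applying \eqref{sb} to the other three. Thus $\P(\Phi_i\le t)\le5p^3$. In this case we also have $1<\|x\|_\infty/R\le p\|x\|_\infty/(2M)$. So in both cases
\[
\P(\Phi_i\le t)\le\big(1+3\|x\|_\infty/M\big)\min\{1,(16At)^2\}.
\]
Integration gives $\E\Phi_i^{-3/2}\le4(16A)^{3/2}(1+3\|x\|_\infty/M)$. Bounding the maximum over $i$ by the sum and using \eqref{bM}, we find
\[
N\,\E G_j'(x)\le2\sqrt{17n}\;\E\|S\|_1^{3/2}\le Cn^3A^{3/2}\big(1+\|x\|_\infty/M\big)\le Cn^3A^2(M+\|x\|_\infty).
\]
Theorem \ref{crit} completes the proof of (i).

\emph{Step 4: part} (ii). Let $\delta=\min\{1,\lambda\}$, write $U_J$ for the uniform law on an interval $J$, and put $P=U_{[0,1]}\otimes U_{[0,\delta]}^{\otimes(n-1)}$. For $0<t\le s<1/2$, obtain $Q_{s,t}$ by replacing the first factor with $U_{[0,1]}+t(U_{[s,2s]}-U_{[0,s]})$. These laws belong to $\cP(b,1)$. Since mass $t$ is moved by a distance $s$ inside the unit cube, $d_2(P,Q_{s,t})\le\sqrt n\,ts$.

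Under these laws, all off-diagonal entries of $\widehat\Sigma_N$ have modulus at most $\lambda$. By Proposition \ref{exist}, $\widehat S_N=\diag(1/(\widehat\Sigma_N)_{ii})$ almost surely. Let $V(y)$ be the sample variance of $y\in\R^N$. For $r>0$ put $f_r=\min\{1/V,r\}$, with $f_r=r$ where $V=0$. This function is continuous and symmetric, and is invariant under a common shift of its arguments. Therefore
\[
\psi(u):=\int_{[0,1]^{N-1}}f_r(u,y)\,dy=\int_{[-u,1-u]^{N-1}}f_r(0,y)\,dy
\]
is continuously differentiable, with
\[
\psi'(0)=(N-1)\int_{[0,1]^{N-2}}\big(f_r(0,0,y)-f_r(0,1,y)\big)\,dy .
\]
For $N=2$ there is no integration. We have $V(0,1,y)\ge1/(2N)$ and $V(0,0,y)\le\|y\|^2/N$. The function $\|y\|^{-2}$ is not integrable at the origin in dimensions one and two, and $f_r(0,0)=r$ for $N=2$. Hence $\psi'(0)\to\infty$ as $r\to\infty$.

Suppose a finite $L$ exists. Testing with the bounded $1$-Lipschitz function $S\mapsto\min\{|S_{11}|,r\}$ shows that the expectations of $f_r$, applied to the first coordinates of the sample, differ by at most $L\sqrt n\,ts$ under $Q_{s,t}$ and $P$. The difference is a polynomial in $t$. Its derivative at $t=0$ gives
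\[
\frac Ns\int_0^s\big(\psi(u+s)-\psi(u)\big)\,du\le L\sqrt n\,s .
\]
Divide by $s$ and let $s\downarrow0$. Then $N\psi'(0)\le L\sqrt n$ for every $r$, a contradiction.

\emph{Step 5: part} (iii). On $\S^n_{++}$, the objective with the off-diagonal penalty and input $\Sigma+\lambda I$ equals the objective with the $\ell_1$-penalty and input $\Sigma$. Take $P$ and $Q_t$ from Step 3 of Section \ref{P12}, with $h=\one$, $M'=0$ and $M_P\le1$. Convolve both with the uniform law on $[-\sqrt{3\lambda},\sqrt{3\lambda}]^n$. This adds $\lambda I$ to both covariance matrices. The new laws lie in $\cP(b,M)$, and their $D_2$-distance is at most $Mpt$. Now \eqref{lim} and \eqref{rank1} give $LM\ge2K_n/\lambda^2$.

\subsection{Proofs of Theorem \ref{T4} and Corollary \ref{cor}}

For every seminorm, \eqref{budget} gives $\|S\|_1\le n^2/\mu_{\min}(\widehat\Sigma_N)$. The points $\eta^k$ affinely span $\R^n$ almost surely, so the moduli \eqref{mod} are available.

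Let first $n+4\le N<4n+16$. Apply Lemma \ref{small} to $n+3$ of the independent vectors $\eta^k-x$. Since $\widehat\Sigma_N\succeq H/N^2$, we get $\E\|S\|_1^{3/2}\le C_nb^3$ for every $x$. By \eqref{bM}, $N\,\E G_j'(x)\le C_nb^3\le C_nb^4M$.

Let now $N\ge4n+16$, and put $K=\lfloor(N-2)/(2n+6)\rfloor$. Then $K\ge2$ and $K\ge N/(4n+12)$. Fix $k\ne j$. Form $K$ groups of $n+3$ pairs of observations, all disjoint and avoiding $j$ and $k$. The differences in each group satisfy the hypothesis of Lemma \ref{small}. Let $H_1,\dots,H_K$ be the resulting independent matrices. By \eqref{pairs},
\[
\mu_{\min}(\widehat\Sigma_N)\ge\frac1{2N}\sum_{l=1}^K\mu_{\min}(H_l)\ge\frac{\Pi}{8(n+3)},\qquad\Pi:=\prod_{l=1}^K\mu_{\min}(H_l)^{1/K}.
\]
As $2/K\le3/2$, independence, Jensen's inequality and Lemma \ref{small} give $\E\Pi^{-2}\le C_nb^4$. The variable $\Pi$ does not depend on $x$ and is independent of $\eta^k$. Averaging over $k$ with \eqref{mean}, we obtain
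\[
N\,\E G_j(x)\le C_nb^4(\|x\|_\infty+M),\qquad\E\|S\|_1^{3/2}\le C_nb^3 .
\]
In both ranges of $N$, Theorem \ref{crit} gives the first bound of Theorem \ref{T4}. The second follows by taking $Q=P$ and integrating over $x$.

For the corollary, note that $\Sigma_P$ is invertible because no projection of $P$ is degenerate. The optimality condition gives $\|\widehat S_N^{-1}-\widehat\Sigma_N\|_\infty\le\lambda_N$, so $\widehat S_N\to\Sigma_P^{-1}$ in probability under $P$. The moment bound in Theorem \ref{T4} provides uniform integrability. Hence $\varepsilon_N:=\E^P\|\widehat S_N-\Sigma_P^{-1}\|_1\to0$, and the triangle inequality finishes the proof.

\end{document}
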